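# A short proof of the path-metric bound for ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gonon, Brisebarre, Riccietti and Gribonval proved that when two ReLU networks share an architecture and have parameters of the same signs, their outputs differ by at most $\max(\|x\|_\infty,1)$ times the $\ell^1$-distance between their path-liftings. Their proof follows an analytic curve in parameter space and tracks the changes of activation along it. This note replaces that argument with a three-line induction on the neurons, in which each of the two networks carries its own scalar multiplier. The proof covers the whole theorem: arbitrary acyclic graphs, biases, $k$-max-pooling, vector outputs, zero weights and the equality case. It uses only that each neuron is positively homogeneous and 1-Lipschitz.

## 1 Introduction

Guarantees for pruning, quantization and generalization often require knowing how far the function $R_\theta$ computed by a network moves when its parameters $\theta$ change. Gonon et al. [2024b, Theorem 3.1] answer this in terms of the *path-lifting* $\Phi(\theta)$, the vector of products of parameters along the paths of the network. If $\theta$ and $\theta'$ have the same signs, then

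$$\|R_\theta(x)-R_{\theta'}(x)\|_q\leqslant \max(\|x\|_\infty,1)\,\|\Phi(\theta)-\Phi(\theta')\|_1. \tag{1}$$

The bound is unaffected by neuron-wise rescalings, and it allows pooling and skip connections. It is also the main result of the conference version [Gonon et al., 2025, Theorem 4.1].

The only earlier proof I know is theirs [Gonon et al., 2024b, Appendix C]. It starts from an expansion of $R_\theta(x)$ over active paths, proved in Gonon et al. [2024a], and has three further ingredients:

- **a trajectory** from $\theta$ to $\theta'$ along which every coordinate of $\Phi$ is monotone;
- **a finiteness lemma** for the changes of activation along this trajectory, proved by an induction on the neurons using the isolated zeros of analytic functions, with a separate treatment of ties in pooling;
- **two limiting arguments**, one to reach the points where activations change and one to allow zero parameters.

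**The contribution of this note is a proof of (1) that needs neither the expansion nor these three ingredients.** Writing $v(\theta,x)$ for the value of a neuron $v$, it bounds

$$|\lambda\, v(\theta,x)-\lambda'\, v(\theta',x)|$$

for *all* scalars $\lambda,\lambda'$ of the same sign. This stronger statement passes directly from the antecedents of a neuron to the neuron itself, because the edge weights are absorbed into $\lambda$ and $\lambda'$.

Moving weights through activations by homogeneity is an established idea. The closest source is Barron and Klusowski [2018, Section 3; 2019, Section 2], who unravel a layered ReLU network into a tree and move all its weights to the leaves, in order to obtain approximation and complexity bounds. Theisen et al. [2019, Section 2] use this representation with pooling and other homogeneous 1-Lipschitz activations, and Neyshabur et al. [2015] already turn acyclic networks into trees by duplicating neurons. The induction below amounts to comparing two such trees leaf by leaf, with the multipliers making it unnecessary to build them. What is added here is the observation that this comparison proves (1) in full generality.

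**Plan.** Section 2 gives the definitions and checks two properties of a single neuron. Section 3 states and proves the theorem. Section 4 records two extensions that have the same proof.

## 2 Model and path-lifting

The definitions are those of Gonon et al. [2024a,b].

**Model.** An architecture is a finite directed acyclic graph (DAG), whose vertices are called neurons. We assume it has at least one edge, since otherwise it has no parameters. Let $\operatorname{ant}(v)$ be the set of neurons $u$ with an edge $u\to v$. The input neurons $N_{\rm in}$ have no incoming edge, the output neurons $N_{\rm out}$ have no outgoing edge, and the other neurons are hidden.

Each $v\notin N_{\rm in}$ has an activation $\rho_v$. It is the identity, or $\mathrm{ReLU}(t)=\max(t,0)$, or the map $k\text{-pool}$ that returns the $k$-th largest entry of a vector, for some $1\leqslant k\leqslant|\operatorname{ant}(v)|$. At output neurons it is the identity.

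**Parameters and realization.** The vector $\theta$ consists of a weight $\theta^{u\to v}$ for each edge and a bias $b_v$ for each $v\notin N_{\rm in}$. Given $x\in\mathbb R^{N_{\rm in}}$, set $v(\theta,x):=x_v$ for $v\in N_{\rm in}$, and otherwise

$$v(\theta,x):=f_v\Big(b_v,\ \big(\theta^{u\to v}\,u(\theta,x)\big)_{u\in\operatorname{ant}(v)}\Big), \tag{2}$$

where

$$f_v(b,y):=\begin{cases}\rho_v\big(b+\sum_u y_u\big)&\text{if }\rho_v\in\{\mathrm{id},\mathrm{ReLU}\},\\ k\text{-pool}\big((b+y_u)_u\big)&\text{if }\rho_v=k\text{-pool}.\end{cases}$$

The realization is $R_\theta(x):=(v(\theta,x))_{v\in N_{\rm out}}$.

**Path-lifting.** Let $\mathcal P^{\to v}$ be the set of directed paths ending at $v$, including the path reduced to $v$. Let $\mathcal P$ be the disjoint union of these sets over $v\in N_{\rm out}$. For a path $p=v_0\to\dots\to v_d$, define

$$\Phi_p(\theta):=\prod_{\ell=1}^d\theta^{v_{\ell-1}\to v_\ell}\times\begin{cases}1&\text{if }v_0\in N_{\rm in},\\ b_{v_0}&\text{otherwise,}\end{cases}
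\qquad
x_p:=\begin{cases}x_{v_0}&\text{if }v_0\in N_{\rm in},\\ 1&\text{otherwise.}\end{cases}$$

Empty products equal one. The path-lifting is $\Phi(\theta):=(\Phi_p(\theta))_{p\in\mathcal P}$.

**Key properties of a neuron.** For all $z=(b,y)$, $z'=(b',y')$ and $\lambda\geqslant0$,

$$\lambda f_v(z)=f_v(\lambda z),\qquad |f_v(z)-f_v(z')|\leqslant\|z-z'\|_1. \tag{3}$$

For identity and ReLU neurons, this holds because $\rho_v$ is positively homogeneous and 1-Lipschitz. For pooling neurons, the first property holds because multiplication by $\lambda\geqslant 0$ preserves order. For the second, put $\delta:=\|z-z'\|_1$, so that $b+y_u\leqslant b'+y'_u+\delta$ for every $u$. Taking the $k$-th largest entry on each side gives $f_v(z)\leqslant f_v(z')+\delta$, and the roles of $z$ and $z'$ can be exchanged.

## 3 Bounding function distances by induction on the neurons

**Theorem 3.1** (Gonon et al. [2024b]). *Fix an architecture as in Section 2 and $q\in[1,\infty]$. Let $\theta,\theta'$ satisfy $\theta_i\theta'_i\geqslant0$ for all coordinates $i$. Then (1) holds for all inputs $x$. In addition, each architecture admits such a pair with $\theta\neq\theta'$, and an input $x$, for which the two sides of (1) are equal.*

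**Idea of the proof.** An induction that compares $v(\theta,x)$ directly with $v(\theta',x)$ loses too much. For the network $x\mapsto w_2\,\mathrm{ReLU}(w_1x)$, the weights $(1,1)$ and $(2,\frac12)$ have the same path-lifting but different hidden values. These values agree once each is multiplied by its own outgoing weight. This suggests giving each network a free multiplier.

**Lemma 3.1.** *Let $\theta,\theta'$ be as in Theorem 3.1 and let $x$ be an input. For every neuron $v$ and all reals $\lambda,\lambda'$ with $\lambda\lambda'\geqslant0$,*

$$|\lambda\,v(\theta,x)-\lambda'\,v(\theta',x)|\leqslant\sum_{p\in\mathcal P^{\to v}}|x_p|\,\big|\lambda\,\Phi_p(\theta)-\lambda'\,\Phi_p(\theta')\big|. \tag{4}$$

*Proof.* We use induction along a topological order of the graph. If $v$ is an input neuron, both sides equal $|x_v|\,|\lambda-\lambda'|$.

Let $v\notin N_{\rm in}$, and write $w_u,w'_u$ for the weights of $u\to v$ in $\theta,\theta'$. Negating both multipliers changes neither side of (4), so we may assume $\lambda,\lambda'\geqslant0$. Then

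$$\begin{aligned}
|\lambda\,v(\theta,x)-\lambda'\,v(\theta',x)|
&\leqslant|\lambda b_v-\lambda'b'_v|+\sum_{u\in\operatorname{ant}(v)}\big|\lambda w_u\,u(\theta,x)-\lambda'w'_u\,u(\theta',x)\big|\\
&\leqslant|\lambda b_v-\lambda'b'_v|+\sum_{u\in\operatorname{ant}(v)}\ \sum_{p\in\mathcal P^{\to u}}|x_p|\,\big|\lambda w_u\,\Phi_p(\theta)-\lambda'w'_u\,\Phi_p(\theta')\big|\\
&=\sum_{p\in\mathcal P^{\to v}}|x_p|\,\big|\lambda\,\Phi_p(\theta)-\lambda'\,\Phi_p(\theta')\big|.
\end{aligned}$$

The first line moves $\lambda$ and $\lambda'$ inside $f_v$ in (2) and applies the Lipschitz bound, both by (3). The second is the induction hypothesis at $u$ with multipliers $\lambda w_u$ and $\lambda'w'_u$, whose product is nonnegative because $w_uw'_u\geqslant0$. The third holds because a path ending at $v$ is either $v$ alone, which gives the bias term, or is uniquely of the form $p\to v$ with $u\in\operatorname{ant}(v)$ and $p\in\mathcal P^{\to u}$. In the latter case $x_{p\to v}=x_p$, $\Phi_{p\to v}(\theta)=w_u\Phi_p(\theta)$ and $\Phi_{p\to v}(\theta')=w'_u\Phi_p(\theta')$. □

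*Proof of Theorem 3.1.* **Inequality.** Take $\lambda=\lambda'=1$ in (4) and sum over the output neurons. Since $\|\cdot\|_q\leqslant\|\cdot\|_1$,

$$\|R_\theta(x)-R_{\theta'}(x)\|_q\leqslant\sum_{p\in\mathcal P}|x_p|\,|\Phi_p(\theta)-\Phi_p(\theta')|. \tag{5}$$

As $|x_p|\leqslant\max(\|x\|_\infty,1)$, this gives (1).

**Equality case.** The graph has an edge, so some output neuron $v$ is not an input neuron. Take $x=0$ and $\theta'=0$, and let $\theta$ vanish except for $b_v=1$. Since $v$ has no outgoing edge, the realizations differ only at $v$, and the path-liftings differ only at the path reduced to $v$. Both differences are one, so both sides of (1) equal one. □

Inequality (5) also contains the refinement in Gonon et al. [2024b, Theorem C.1], where the factor $\|x\|_\infty$ applies to paths starting at an input neuron and the factor one to all other paths. The equality example is nonnegative, as the statement in Gonon et al. [2025] requires. Appendix A, which the theorem does not need, gives equality for large inputs too.

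## 4 Application to other activations and weaker sign conditions

**Other activations.** The proof of Lemma 3.1 uses $f_v$ only through (3). Hence (1) and (5) hold for any neurons with these two properties. Examples are the absolute value, leaky ReLUs with slope in $[0,1]$, and Euclidean pooling $f_v(b,y)=b+\|y\|_2$, which is not piecewise linear.

**Weaker sign conditions.** The proof never uses the signs of the biases. Also, (4) holds at an input neuron for all real $\lambda,\lambda'$, so the condition $w_uw'_u\geqslant0$ is not needed when $u\in N_{\rm in}$. Thus (1) and (5) hold as soon as the signs agree *on the edges leaving hidden neurons*.

This remaining condition cannot be dropped, by the example of Gonon et al. [2024b, Figure 5]. For $x\mapsto w_2\,\mathrm{ReLU}(w_1x)$, the weights $(1,1)$ and $(-1,-1)$ have the same path-lifting and define different functions.

## 5 Conclusion

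The path-metric bound follows from homogeneity and the Lipschitz property of each neuron, once the induction hypothesis carries one multiplier per network. The proof never asks which neurons are active, so ties and zero weights need no separate treatment. It also shows the role of the sign assumption: it keeps the two multipliers of the same sign, so that they can be moved through an activation together.

## Appendix

### A Equality for large inputs

The equality example of Gonon et al. [2024b, Appendix C] puts positive weights on one path and zeros elsewhere. It needs an adjustment when the path meets a $k$-max-pooling neuron with $k\geqslant2$, since that neuron then returns zero. The following variant works for every architecture.

**Proposition A.1.** *For every architecture and every $M\geqslant1$, there are nonnegative parameters $\theta\neq\theta'$ such that both sides of (1) equal $M$ at $x=(M,\dots,M)$.*

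*Proof.* Among the paths with at least one edge from an input neuron to an output neuron, let $p=v_0\to\dots\to v_d$ be a shortest one. By minimality and acyclicity, the only edges between neurons of $p$ are the edges of $p$. For $t\in\{0,1\}$, define parameters as follows.

- Non-input neurons outside $p$ have bias $M$.
- The first edge of $p$ has weight $t$, and its other edges have weight one.
- At each $k$-max-pooling neuron of $p$, exactly $k-1$ of the edges arriving from outside $p$ have weight one.
- All other parameters are zero.

Every neuron outside $p$ has value $M$. By induction, each of $v_1,\dots,v_d$ has value $tM$. Indeed, a pooling neuron on $p$ receives $k-1$ entries equal to $M$, one further entry $tM$, and otherwise zeros, and the other neurons on $p$ simply pass on the value $tM$.

Let $\theta$ and $\theta'$ correspond to $t=1$ and $t=0$. The left side of (1) is then $M$. Only paths containing the edge $v_0\to v_1$ can contribute to $\Phi(\theta)-\Phi(\theta')$. Any such path in $\mathcal P$ other than $p$ enters a neuron outside $p$, through an edge of weight zero. Hence $\|\Phi(\theta)-\Phi(\theta')\|_1=1$, and the right side is also $M$. □
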